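# Discovering Political Camps in Discussion Threads from Word Totals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corpus of discussion threads is a three-way table indexed by citizen, post and word. Graph contextualization keeps only its three margins: the comment graph and two document-term matrices. Existing theory treats these as independent given the clusters, although the same comments generate all three. We study a model in which the margins are built from the comments, and the words of a comment depend on whether the citizen agrees with the post. We show that the two camps can be recovered from the margins, in polynomial time, when an explicit $2\times2$ matrix has norm greater than one. Under conditions on the vocabulary, no estimator succeeds when the norm is less than one. Rare words survive aggregation intact, while common words lose most of their value. As a result, adding comments can make recovery impossible. For a large vocabulary we exhibit a window of degrees, sharp at both ends, outside which the margins are uninformative.

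## 1. Introduction

Text in an online discussion belongs to interactions. A citizen writes under a post, and the words depend on both of them. Zhang et al. (2018) analyze the Facebook threads of the 2012 French presidential election through three summaries: the comment counts $A$, the words used by each citizen $X$, and the words used in each thread $Y$. Their method, `pairGraphText`, links these summaries through a call-response matrix and clusters the result.

The theory behind this approach concerns node covariates. Following Binkiewicz et al. (2017), Zhang et al. assume that $A$, $X$ and $Y$ are independent given the clusters. Sharp thresholds are now known for the contextual stochastic blockmodel (Deshpande et al., 2018; Lu and Sen, 2023) and for its multi-layer and heterogeneous versions (Gong et al., 2026; Le Minh, 2027). Duranthon and Zdeborová (2023) let the covariates generate the labels. In all of these models, the graph and the covariates are linked only through latent node variables. A discussion thread is different, because each word of a comment is counted once in $X$ and again in $Y$.

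Two other lines of work are close. The labelled blockmodel places data on the edges and assumes that every edge label is seen (Heimlicher et al., 2012; Lelarge et al., 2015). Work on coarse measurements and aggregated relational data sums the graph itself (Ghoroghchian et al., 2021; Davison and Ward, 2026; Tseng, 2026). We know of no threshold for the case that arises here, in which the graph is seen and the data on its edges are summed at the nodes.

In this paper, we find that threshold. The margins carry two signals. One is the overall tone of a node, whose strength does not grow with the degree. The other is an echo: a word that appears at both ends of an edge may have been written on that edge. The echo weakens as the degree grows, since there are more edges that could explain it. Theorem 1 gives the exact rule for combining the two.

The algorithm builds on self-avoiding walks and color coding (Massoulié, 2014; Hopkins and Steurer, 2017; Alon et al., 1995). The lower bound uses a conditional second moment, as in Banks et al. (2016). Its main obstacle is that the likelihood sums over all tables with the observed margins. We handle this with an expansion for permutation mixtures from Han and Niles-Weed (2024), together with a complex-variable estimate of the kind used in Poisson approximation (Zacharovas and Hwang, 2010).

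Section 2 defines the model, Section 3 gives the algorithm, and Section 4 states the threshold. Section 5 compares the margins with the full table and with `pairGraphText`. Section 6 discusses what remains open. The proofs are in the supplementary material at the end.

## 2. Background and key summaries of the corpus

### 2.1. The communication network and its text

There are $N_C$ citizens, indexed by $i$, and $N_P$ posts, indexed by $j$. Both numbers are even. Write $n=N_C+N_P$, $N=\sqrt{N_CN_P}$ and $\gamma=N_C/N_P$.

**Definition 1.** Each node $v$ belongs to a camp $z_v\in\{\pm1\}$. The vector $z$ is uniform among those that split the citizens evenly and the posts evenly. Put $s_{ij}=z_iz_j$.

1. The numbers of comments $A_{ij}$ are independent Poisson$(p)$ variables, independent of $z$.
2. Each of $M$ words has a frequency $f_w>0$ and a polarity $\beta_w\in[-1,1]$. The words come in *antonym pairs*, with equal frequencies and opposite polarities.
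3. A comment by $i$ under $j$ contains word $w$ a Poisson$\big(f_w(1+\beta_ws_{ij})\big)$ number of times, independently over words and comments.

We observe $A$, the total count $X_{iw}$ of each word for each citizen, and the total count $Y_{jw}$ under each post. The parameters $p,f_w,\beta_w$ are known.

An estimator $\hat z\in\{\pm1\}^n$ achieves **weak recovery** if $\liminf \mathbb E(\hat z^Tz/n)^2>0$. Weak recovery is **impossible** if this expectation tends to zero for every estimator.

The conditional means of $A$, $X$ and $Y$ do not depend on $z$. All the information is in the dependence among the three matrices.

### 2.2. Tone and echo

The mean degrees are $d_C=pN_P$ and $d_P=pN_C$, and we put $d=\sqrt{d_Cd_P}=pN$. For a node $v$, let $d_v$ be the mean degree on its side and $D_v$ its actual degree. When $v$ is a post, we also write $X_{vw}$ for $Y_{vw}$.

Define $c_w=f_wd_Cd_P$. This is about the number of times that $w$ appears in the threads visited by one citizen. The strengths of the tone and the echo are

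$$r=\frac{\rho}{1+\rho},\quad\text{where }\rho=\sum_wf_w\beta_w^2,\qquad\text{and}\qquad \kappa=\frac1d\sum_w\beta_w^2\frac{c_w}{1+c_w}.$$

They enter the threshold through

$$T(x)=\begin{pmatrix}x^2r^2/\gamma& x\lambda\\ x\lambda& x^2\gamma r^2\end{pmatrix},\qquad \lambda=\kappa+r\big(\gamma^{1/2}+\gamma^{-1/2}\big).$$

Let $\theta>0$ solve $\|T(1/\theta)\|=1$, where $\|\cdot\|$ is the spectral norm.

## 3. Contextualizing an edge with the words at its ends

Center the counts by $x_{vw}=X_{vw}-f_wD_v$. The **tone** of a node $v$, and the **echo** of an antonym pair $\omega$ on $e=(i,j)$, are

$$h_v=\frac{\sum_w\beta_wx_{vw}}{(1+\rho)d_v},\qquad \phi_{e,\omega}=\sum_{w\in\omega}\frac{\beta_w}{1+c_w}\,x_{iw}x_{jw}.$$

A *path* is a sequence of $\ell+1$ distinct nodes that alternates between citizens and posts. Its edges need not carry comments. A *decoration* assigns to each edge either one of its two endpoints or an antonym pair, with no antonym pair used twice. Let $k_v\in\{0,1,2\}$ count the edges assigned to $v$. The decorated path has value

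$$\prod_e(A_e-p)\prod_{e\text{ assigned a pair }\omega}\phi_{e,\omega}\ \prod_vH_{k_v}(v),$$

where $H_0(v)=1$, $H_1(v)=h_v$ and $H_2(v)=h_v^2-r/d_v$. Let $F_\pi$ be the sum over the decorations of a path $\pi$. Let $Q_{ab}$ be the sum of $F_\pi$ over paths from $a$ to $b$.

**Algorithm 1.** Input: $A$, $X$, $Y$, the parameters, and a large constant $K$.

1. Let $\ell$ be the least even integer with $\theta^\ell\ge n$.
2. Color the nodes at random with $\ell+1$ colors, and the antonym pairs with $\ell$ colors. For all $a,b$, sum the decorated paths from $a$ to $b$ that repeat no color, dividing each by its probability of repeating no color.
3. Average step 2 over $\lceil e^{4\ell+2}\rceil$ colorings to obtain $\hat Q$.
4. Pick a node $a$ uniformly. Truncate $n\hat Q_{ab}/\theta^\ell$ to $[-K,K]$ and call the result $g_b$. Set $\hat z_b=1$ with probability $(1+g_b/K)/2$, and $\hat z_b=-1$ otherwise.

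Step 2 is a dynamic program over the current node, the last assignment, and the sets of colors used. It takes polynomial time when $\ell=O(\log n)$ and $M$ is polynomial in $n$.

## 4. The statistical threshold

This section shows that $\|T(1)\|=1$ is the boundary for weak recovery. The proof has four parts:

1. the sum over decorated paths has a signal-to-noise ratio that grows like $\theta^\ell$;
2. given $A$ and $Y$, the entries of $X$ are close to independent Poisson variables;
3. after this replacement, the second moment of the likelihood ratio has a closed form;
4. when $\|T(1)\|<1$, that second moment rules out correlation between two posterior samples.

All parameters may depend on $n$. Call a sequence **negligible** if it is $O((\log n)^{-k})$ for every $k$. For example, $n^{-a}$ is negligible for each $a>0$. Put $\epsilon_w=\min(c_w,d)^{-1/2}$.

**Theorem 1.** *Suppose that $(A,X,Y)$ follows Definition 1. Assume*

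*(1) $\gamma$, $\rho$ and $\kappa$ have finite limits, with $\lim\gamma>0$; $\max_wf_w=O(1)$ and $M\le n^{O(1)}$; and $1/d$ and $p$ are negligible.*

*Let $\Theta=\lim\|T(1)\|$.*

*(a) If $\Theta>1$, then Algorithm 1 runs in polynomial time and achieves weak recovery.*

*(b) If $\Theta<1$, then weak recovery is impossible, provided that*

*(2) the vocabulary splits into rare words $\mathcal R$ and common words $\mathcal W$, such that $\max_{\mathcal R}c_w\to0$ and the following are negligible:*

$$\max_{\mathcal W}\beta_w^2,\qquad \max_{\mathcal W}\epsilon_w,\qquad \frac1d\sum_{w\in\mathcal W}\epsilon_w,\qquad \frac{|\mathcal W|}{n}.$$

**Remark.** When $N_C=N_P$, the threshold is

$$\kappa+2r+r^2=1.$$

Assumption (2) is used only for the lower bound, and either set may be empty. It says that common words are individually weak and not too numerous. Its third condition holds whenever $\max_{\mathcal W}\epsilon_w/\beta_w^2$ is negligible. Words with $\beta_w=0$ carry no information and can be deleted before checking it.

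## 5. Comparison analysis

### 5.1. Comparison with the full table

Suppose that we see the word counts on every pair $(i,j)$, and that $d\rho$ converges. Split each word at random into $n^3$ subwords. All subwords are rare, and $\Theta=\lim d\rho$. The proof of Theorem 1(b) reveals the full table for rare words, so the threshold for the table is $d\rho=1$. This agrees with the labelled blockmodel.

A word thus contributes $c_w\beta_w^2/d$ to the signal in the table. A rare word contributes the same amount to $\kappa$, so aggregation costs it nothing. A common word contributes only $\beta_w^2/d$ to $\kappa$, whatever its frequency.

### 5.2. Small vocabularies

Suppose that $M=o(d)$, $N_C=N_P$, and the assumptions of Theorem 1 hold. Then $\kappa\to0$, and the threshold is $r=\sqrt2-1$, or

$$\rho=1/\sqrt2 .$$

This does not involve the degree. If the comments are individually less informative than this, no number of them in the range of Assumption (1) will help, although the table needs only $\rho>1/d$.

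### 5.3. More comments can hurt

**Corollary 2.** *Let $f_w=1/M$ and $|\beta_w|=\beta$ for all $w$, and let $\gamma$ have a finite positive limit. Suppose that $\beta^2$, $1/(M\beta^8)$, $M/n$, $1/d$ and $p$ are negligible. Fix $\eta>0$. Weak recovery is possible in polynomial time if*

$$(1+\eta)\beta^{-2}\le d\le(1-\eta)M\beta^2 .$$

*It is impossible if $d\le(1-\eta)\beta^{-2}$, and also if $d\ge(1+\eta)M\beta^2$.*

*Proof.* Here $\rho=\beta^2\to0$ and
$$\frac1\kappa=\frac1{d\beta^2}+\frac d{M\beta^2}.$$
The product of the two terms is $1/(M\beta^4)\to0$. Hence $\liminf\kappa>1$ inside the window. Delete antonym pairs until $\kappa$ has a finite limit above one, and apply Theorem 1(a).

Outside the window, $\limsup\kappa<1$. Below it, all words are rare. Above it, $\epsilon_w\le(M\beta^4)^{-1/2}$ and $M\epsilon_w/d\le(M\beta^8)^{-1/2}$, so Assumption (2) holds. Apply Theorem 1(b) along subsequences on which $\kappa$ converges. ∎

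For example, if $M\approx n^{0.6}$ and $\beta^2=n^{-0.1}$, the window runs from $d\approx n^{0.1}$ to $d\approx n^{0.5}$. There is no paradox, because the margins of a smaller corpus cannot be computed from those of a larger one.

### 5.4. Comparison with `pairGraphText`

Summed over antonym pairs, the echo is an entry of $XWY^T$, with centered counts and $W=\mathrm{diag}\{\beta_w/(1+c_w)\}$. This is the bilinear form that Zhang et al. (2018) use. They add it to the graph Laplacian, while Algorithm 1 multiplies it entrywise with the centered graph.

Their corpus has $d_C\approx6.4$ and $d_P\approx184$, and they keep words that occur in at least $0.1\%$ of the comments. This cutoff corresponds to $c_w\approx1.2$. Their degrees are far more variable than ours, so the calculation is only illustrative. It suggests that the discarded words are the ones best preserved by the margins.

## 6. Discussion

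Theorem 1 identifies what remains of the text on a network after it is summed at the nodes. The answer depends on each word's frequency relative to $1/(d_Cd_P)$.

Several cases remain open. For words with $c_w$ of order one, we prove only that the value $c_w/(1+c_w)$ is achievable. Locating such a word from its margins resembles the planted factor problem of Gaudio et al. (2025), and a nonlinear method may do better. The lower bound also excludes strongly polar common words, and vocabularies that violate Assumption (2). Finally, we assume growing degrees, known polarities, and a graph that is independent of the camps.

## Supplementary material

Constants $C,c>0$ may change from line to line. We write $O^*(\cdot)$ for a bound up to a fixed power of $\log n$, and $o^*$ for a negligible quantity.

### A. Proof of Theorem 1(a)

#### A.1. The growth rate

Consider a path with $m$ edges. Give weight $rd/d_v$ to an edge assigned to its endpoint $v$. Merge all antonym pairs into one choice of weight $\kappa$. Let $Z_m$ be the sum, over assignments, of the product of the weights times $\prod_vk_v!$.

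Write $k_v!=1+\mathbf 1\{k_v=2\}$. Then $Z_m$ counts tilings of the path by single steps of weight $\lambda$, double steps through a citizen of weight $\gamma r^2$, and double steps through a post of weight $r^2/\gamma$. So $\sum_mZ_mx^m$ converges exactly when $\|T(x)\|<1$.

Joining two paths multiplies their $Z$ values, up to a factor between 1 and 2. Hence $Z_m\asymp\theta^m$, from either starting side. Since $\Theta>1$, the number $\theta$ is bounded and bounded away from one, and $\ell=O(\log n)$.

#### A.2. Moments of decorated paths

**Lemma 1.** *Fix $z$.*

*(i) If $\pi$ runs from $a$ to $b$, then $\mathbb EF_\pi=z_az_bN^{-\ell}(Z_\ell+o(\theta^\ell))$.*

*(ii) Suppose that $\pi\cup\pi'$ has $m$ edges, and $J$ nodes that are path endpoints or have degree at least three. Then $|\mathbb EF_\pi F_{\pi'}|\le C^J(\theta/N)^m$. This remains true if each decorated path is multiplied by a coefficient in $[0,1]$.*

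*Proof.* We prove (ii) and then read off (i).

**Expansion.** The comments, marked by their words, form a Poisson process. The *factors* $A_e-p$, $h_v$ and $x_{vw}$ are linear statistics of this process, and they are centered because the camps are balanced. The mean of a product of such factors is a sum over partitions of the factors with no singleton block. Each block contributes the integral of its product against the intensity (Last and Penrose, 2017, Chapter 12). Since $\mathbb Eh_v^2=r/d_v$, the subtraction in $H_2$ removes the block made of its own two factors.

There are two kinds of nonzero block, and both have bounded size.

- A *node block* contains only factors $h_v$ and $x_{vw}$ at one node $v$. It contributes $d_v$ times a moment of one comment, with a uniform sign $s$.
- A *pair block* is forced to lie on one pair $(i,j)$. It contributes $p$ times a moment of one comment with sign $s_{ij}$.

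**Moments of one comment.** Let $t_w$ be the count of $w$ in a comment, minus $f_w$, and let $\tau=\sum_w\beta_wt_w$. Then $\mathbb E[\tau|s]=\rho s$ and $\mathbb E[\tau^2|s]=\rho(1+\rho)$, and all cumulants of $\tau$ of fixed order are bounded. Also $\mathbb E[t_w|s]=f_w\beta_ws$. A higher joint cumulant of copies of $t_w$ with $k$ copies of $\tau$ equals $\beta_w^kf_w(1+\beta_ws)$. Different words are independent given $s$.

Call a *unit* either one factor $h_v$, or all the factors $x_{vw}$ that belong to one antonym pair. A pair is used once or twice in total, so its unit has two or four factors. A *group* is the part of a unit that lies in one block and carries one word. A factor $h_v$ is a group by itself.

By the cumulant formulas, each word group contributes $O(f_w)$ to the moment of its block. If its antonym pair is used once, the contribution is $O(f_w|\beta_w|)$. For a group with one factor this is immediate. For a group with two factors, the term $f_w$ cancels between the two antonyms.

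**Powers of $d$.** Call an edge of $\pi\cup\pi'$ *single* or *double*, according to how many of the paths use it. Divide each term by $N^{-m}=(p/d)^m$. Every edge supplies a factor $p$ through a block containing $A_e-p$. Any further pair block gains an extra factor $p$.

The remaining $d^m$ equals one $\sqrt d$ for each edge of each path, times one $\sqrt d$ for each single edge. The block of a single edge contains at least one group, since it is not a singleton. A node block has at least two factors. We therefore obtain an upper bound by charging a unit $\sqrt d$ for each of the following:

- each edge assignment that uses it;
- each of its factors in a node block;
- each of its groups in the block of a single edge.

A word group in a node block has at most two factors. Including coefficients and summing over words, the units have the following sizes, up to constants.

| Unit | Placement | Size |
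|---|---|---|
| $h_v$ | node block, or block of a single edge | $1$ |
| pair used once | one group, in the block of a single edge | $d\sum\beta_w^2f_w/(1+c_w)=\kappa$ |
| pair used once | two groups | $d^{3/2}\sum\beta_w^2f_w^2/(1+c_w)\le\rho/\sqrt d$ |
| pair used twice | one group, necessarily on a double edge | $d\sum\beta_w^2f_w/(1+c_w)^2\le\kappa$ |
| pair used twice | two groups, both in node blocks | $d^3\sum\beta_w^2f_w^2/(1+c_w)^2\le\kappa$ |
| pair used twice | three or four groups | $d^3\sum\beta_w^2f_w^3/(1+c_w)^2\le\rho/d$ |

Every other placement is charged one $\sqrt d$ fewer than a line of this table, so it has size $O(d^{-1/2})$. We also gain $d^{-1/2}$ from a node block with three or more factors, and from a single edge whose block has two or more groups.

**Regular blocks.** The following blocks are *regular*:

- on a single edge, $A_e-p$ with one factor $h_v$, or with the two factors of a pair used once;
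- on a double edge, both copies of $A_e-p$, alone or with four factors of one word;
- at a node, two factors $h_v$;
- at a node, two factors of one word, when its other two factors also form a block of size two at a node.

Every other block gains $\max(p,d^{-1/2})$, through itself, one of its units, or a block that shares a unit with it. Each gain is claimed by a bounded number of blocks. So $k$ irregular blocks contribute $(o^*)^k$.

The regular contributions can be computed exactly. After normalization:

- an $h_v$ absorbed by a single edge gives $s_erd/d_v$;
- two paired factors $h_v$ give $rd/d_v$;
- a word on a single edge gives $s_e\kappa$, after summing over words;
- a word on a double edge gives the following, from its two regular placements:

$$d\sum_w\frac{\beta_w^2(f_w+d^2f_w^2)}{(1+c_w)^2}+O(1/d)=\kappa+O(1/d).$$

**Summation.** Mark the $J$ special nodes and every node touched by an irregular block. The $k$ irregular blocks and their word coincidences can be specified in $(C\ell)^{Ck}$ ways. The choices next to each marked node cost a constant. The marked nodes cut the union into $O(J+k)$ stretches, each entirely single or entirely double, with only regular blocks inside.

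A stretch carries two assignments of edges to endpoints. On a double stretch, they come from the two paths. On a single stretch, one is the decoration, and the other records which endpoint supplies the $h_v$ absorbed by each edge. In both cases, the assignments have the same word edges and the same count $k_v$ at each interior node, where there are $k_v!$ ways to match the factors.

If the assignments differ on an edge, equality of the counts forces them to differ on the neighboring edges. So they either coincide, or are the two constant, opposite orientations. A stretch of length $m'$ therefore contributes at most $CZ_{m'}(1+O(1/d))^{m'}\le C\theta^{m'}$.

Since $\ell^C o^*$ is negligible, the sum over $k$ converges. This proves (ii). We used absolute values throughout, and cancellation only within antonym pairs, so coefficients in $[0,1]$ do no harm.

For one path, the terms with $k\ge1$ total $o(\theta^\ell)$. When $k=0$, the counts also agree at the endpoints, so the two assignments coincide. These terms give $Z_\ell\prod_es_e=Z_\ell z_az_b$, except that repeated antonym pairs are excluded. One pair contributes at most $2/d$ to $\kappa$, so this exclusion changes the sum by $O(\ell^2\theta^\ell/d)$. This proves (i). ∎

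#### A.3. Weak recovery

There are $(1-o(1))nN^\ell$ directed paths. Lemma 1(i) gives $\mathbb E\,z^TQz\ge cn\theta^\ell$.

For $\mathbb E\|Q\|_F^2$, we sum over pairs of paths with the same endpoints. Suppose that $\pi'$ leaves $\pi$ in $k$ excursions. The union has $m$ edges and $m+1-k$ nodes, and $J\le2k+2$. Each shape has at most $C^{k+1}N^{m+1-k}$ embeddings, so it contributes at most $C^{k+1}N^{1-k}\theta^m$.

- The case $k=0$ gives $Cn\theta^\ell\le C\theta^{2\ell}$.
- When $k=1$, the paths share only an initial and a final segment, of lengths $m_1$ and $m_2$. The total is $C\sum_{m_1,m_2}\theta^{2\ell-m_1-m_2}\le C\theta^{2\ell}$.
- When $k\ge2$, there are at most $(C\ell)^{3k}$ shapes, and the total is $o(\theta^{2\ell})$.

Thus $\mathbb E\|Q\|_F^2\le C\theta^{2\ell}$.

One coloring gives an unbiased estimate of $Q$. A decorated path repeats no color with probability at least $e^{-2\ell-1}$. By the last sentence of Lemma 1(ii), this estimate has second moment at most $Ce^{4\ell+2}\theta^{2\ell}$. So $\hat Q$ satisfies the same two moment bounds as $Q$.

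For uniform $a,b$, the variable $G=n\hat Q_{ab}/\theta^\ell$ has $\mathbb E[z_az_bG]\ge c$ and $\mathbb EG^2\le C$. Truncation at $K\ge2C/c$ changes the first expectation by at most $c/2$. Hence $\mathbb E[z_a\hat z^Tz/n]\ge c/(2K)$, which implies weak recovery. ∎

### B. Proof of Theorem 1(b)

#### B.1. A Poisson approximation

**Lemma 2.** *Let $m\ge2$ tokens fall independently on the citizens, with laws $\pi_1,\dots,\pi_m$. Let $P$ be the law of the counts, and $\tilde P$ the product Poisson law with means $\nu=\sum_t\pi_t$. Define*
$$\Sigma_{tt'}=\sum_i\frac{\pi_t(i)\pi_{t'}(i)}{\nu_i}-\frac1m .$$
*There are absolute constants $c,C$ such that, if $\|\Sigma\|\le c$ and $C\max_t\Sigma_{tt}\log m\le\epsilon^2\le1$, then*
$$\log\sum\frac{P^2}{\tilde P}\le C\big(\operatorname{tr}\Sigma^2+\epsilon\operatorname{tr}\Sigma+\log m\big).$$

*Proof.* Conditioning $\tilde P$ on the total $m$ costs a factor at most $3\sqrt m$. So it suffices to compare with $m$ independent tokens of law $\bar\pi=\nu/m$.

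The functions $g_t=\pi_t/\bar\pi-1$ are centered in $L^2(\bar\pi)$, with Gram matrix $m\Sigma$. The likelihood ratio $L$ is the average of $\prod_t(1+g_t)$ over all orderings of the tokens. Expand it into orthogonal parts, indexed by subsets of the coordinates. Wick's formula gives

$$\|L\|^2=\sum_{k=0}^m\frac{m^k\,\mathbb E|e_k(\zeta)|^2}{m(m-1)\cdots(m-k+1)},$$

where $e_k$ is the elementary symmetric polynomial and $\zeta$ is a circular complex Gaussian vector with covariance $\Sigma$.

The denominator is at least $(m/e)^k$. Put $x=\sqrt e\,\zeta$. Polynomials of different degrees in $x$ are orthogonal, and $\sum_tx_t=0$ because $\Sigma\mathbf 1=0$. Hence

$$\|L\|^2\le\mathbb E\prod_t|(1+x_t)e^{-x_t}|^2 .$$

For complex $x$, use Taylor's theorem near zero and $|(1+x)e^{-x}|^2\le e^{|x|^2}$ elsewhere. This gives

$$\log|(1+x)e^{-x}|^2\le-\operatorname{Re}x^2+C\epsilon|x|^2+C(|x|-\epsilon)_+^2 .$$

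Apply Hölder's inequality to the three sums over $t$. After diagonalizing $\Sigma$, the first two give $\exp(C\operatorname{tr}\Sigma^2)$ and $\exp(C\epsilon\operatorname{tr}\Sigma)$.

For the third, let $\Phi^2=\sum_t(|x_t|-\epsilon)_+^2$. The condition on $\epsilon$ gives $\mathbb E\Phi^2\le C$. Also, $\Phi$ is a $C\|\Sigma\|^{1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, the required exponential moment of $\Phi^2$ is bounded when $c$ is small. ∎

#### B.2. A surrogate model and typical data

Reveal, in addition, the count of every rare word on every pair $(i,j)$. Let $P_z$ be the law of the enlarged data given $z$. From now on, sums over $w$ run over $\mathcal W$ unless marked otherwise. Redefine

$$\rho=\sum_wf_w\beta_w^2,\qquad \kappa=\kappa_{\mathcal W}+\kappa_{\mathcal R}=\frac1d\sum_w\beta_w^2+d\sum_{w\in\mathcal R}f_w\beta_w^2 .$$

By Assumption (2), the limits are unchanged.

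Let $U_v$ be the sum of $s_{ij}$ over the comments at $v$. Put $u_v=U_v/\sqrt{d_v}$ and $\bar s_j=U_j/D_j$. Given $A$, the $Y_{jw}$ are independent Poisson variables with means $f_w(D_j+\beta_wU_j)$. Given $Y$ as well, each token of $w$ under post $j$ belongs to citizen $i$ with probability

$$\pi_{jw}(i)=\frac{A_{ij}(1+\beta_ws_{ij})}{D_j+\beta_wU_j},$$

independently of the other tokens.

Define the surrogate $\tilde P_z$ by instead drawing the $X_{iw}$, for $w\in\mathcal W$, as independent Poisson variables with means $\nu^z_{iw}=\sum_jY_{jw}\pi_{jw}(i)$. Let $\tilde P_0$ be the same construction with every polarity set to zero. Its means are $\nu_{jw}=f_wD_j$ and $\nu_{iw}=\sum_jA_{ij}Y_{jw}/D_j$. Define $\xi_v$, $y_{jw}$ and an inner product on word vectors by

$$\xi_v=\frac{\sum_w\beta_w(X_{vw}-\nu_{vw})}{\sqrt{d_v}},\qquad Y_{jw}=f_wD_j(1+y_{jw}),\qquad \langle a,b\rangle=\frac{\sum_wf_w\beta_w^2a_wb_w}{d_C}.$$

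**Lemma 3.** *With $P_z$-probability $1-o(1)$, uniformly in $z$, the data are typical in the following sense.*

*(T1) The quantities $|D_v-d_v|$, $|U_v|$ and $\|A-p\mathbf 1\mathbf 1^T\|$ are $O^*(\sqrt d)$. Also $\max A_{ij}=O^*(1)$, $\sum A_{ij}s_{ij}=O^*(\sqrt{nd})$ and $\sum A_{ij}(A_{ij}-1)=o(nd)$.*

*(T2) For all $i,j,w$, we have $\nu_{iw}=(1+o^*)f_wd_C$ and $\sum_wf_w\beta_w^2y_{jw}=o^*/\sqrt d$. For each $i$, the Gram matrix $\langle y_{j\cdot},y_{j'\cdot}\rangle$ of the posts adjacent to $i$ is within $o^*/d$ of $(\kappa_{\mathcal W}/d)I$ in spectral norm.*

*(T3) $\max_v|\xi_v|=O^*(1)$.*

*(T4) $dP_z/d\tilde P_z\le e^{o(n)}$.*

*Proof.* We use the scalar and matrix Bernstein inequalities (Tropp, 2012), with union bounds over nodes and words. They give (T1), apart from its last claim, which follows from Markov's inequality. Condition on such an $A$, and put $\beta_*=\max_{\mathcal W}|\beta_w|$.

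For (T2), the relative error in $\nu_{iw}$ is $O^*(\epsilon_w)$. The mean and standard deviation of $\sum_wf_w\beta_w^2y_{jw}$ are $O^*(\beta_*/\sqrt d)$.

The Gram matrix is a sum over words of independent positive semidefinite matrices. Since $c_w$ is large, $\sum_{j\sim i}y_{jw}^2=O^*(1/f_w)$ outside an event of superpolynomially small probability. So we may truncate each summand at norm $O^*(\beta_*^2/d)$. Moreover,

$$\mathbb Ey_{jw}y_{j'w}=\mathbf 1\{j=j'\}\frac{1+\beta_w\bar s_j}{f_wD_j}+\beta_w^2\bar s_j\bar s_{j'} .$$

Thus the mean Gram matrix is within $o^*/d$ of $(\kappa_{\mathcal W}/d)I$, and the deviation from the mean is $O^*(\beta_*/d)$.

For (T3), given $A$, each $\xi_v$ is an affine function of independent Poisson variables. It has mean $O^*(1)$, variance $O^*(1)$ and coefficients $O^*(d^{-1/2})$.

For (T4), fix a word and apply Lemma 2 to its $m=O(ndf_w)$ tokens. We have $\Sigma_{tt}=O^*(1/c_w)$, so $\operatorname{tr}\Sigma=O^*(n/d)$. The nonzero eigenvalues of $\Sigma$ are those of

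$$G=\operatorname{diag}(\nu^z_{\cdot w})^{-1/2}\Big(\sum_jY_{jw}\pi_{jw}\pi_{jw}^T\Big)\operatorname{diag}(\nu^z_{\cdot w})^{-1/2},$$

with the top eigenvalue $1$ removed.

The middle matrix has mean $f_wB\operatorname{diag}(D_j+\beta_wU_j)^{-1}B^T$, where $B_{ij}=A_{ij}(1+\beta_ws_{ij})$. Its deviation from the mean is $O^*(\sqrt{f_w})$. By (T1), $B$ is within $O^*(\sqrt d)$ of the rank-two matrix $p(1+\beta_ws_{ij})$. So the second eigenvalue of $G$ is $O^*(\beta_w^2+\epsilon_w)$, and the third is $O^*(\epsilon_w)$.

Lemma 2 now gives $O^*(1+\epsilon_wn/d)$ for this word. The words are conditionally independent, and these bounds sum to $o(n)$ by Assumption (2). Markov's inequality gives (T4). ∎

#### B.3. Integrating out the text

The unknown camps inflate the variance of $\xi_v$ from $\rho$ to $\rho(1+\rho)$. The reference measure must account for this. Put

$$\psi(\xi)=(1+\rho)^{-1/2}e^{\xi^2/(2+2\rho)} .$$

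Let $\mathbb Q$ have density $\prod_v\psi(\xi_v)$ with respect to $\tilde P_0$, restricted to data that satisfy the bounds on $D_v$, $\nu_{iw}$ and $\xi_v$ in Lemma 3.

Suppose that $\xi$ is an affine function of independent Poisson variables, with coefficients $O(d^{-1/2})$, mean $\mu=O^*(1)$ and variance $\rho+o^*$. Then $\log\mathbb Ee^{t\xi}=t\mu+t^2\rho/2+o^*$ for $t=O^*(1)$. This has two consequences.

First, if $\mu=0$, then $\mathbb E[\psi(\xi);|\xi|=O^*(1)]\le1+o(1)$. To see this, write $e^{\xi^2/(2+2\rho)}=\mathbb E_ge^{g\xi/\sqrt{1+\rho}}$ with $g$ standard normal, and restrict to $|g|=O^*(1)$. Integrating $X$ and then $Y$ shows that $\mathbb Q$ has mass at most $e^{o(n)}$.

Second,

$$\mathbb E\frac1{\psi(\xi)}=(1+o(1))(1-r^2)^{-1/2}e^{-\mu^2/(2+4\rho)}.\tag{1}$$

Indeed, tilt by $t=-\mu/(1+2\rho)$. The remaining integrand is a Gaussian function centered within $o(1)$ of the tilted mean, so the central limit theorem applies.

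Now fix $z$ and $z'$, and data that are typical for both. Primes refer to $z'$. For a citizen $i$, write $\nu^z_{iw}-\nu_{iw}=f_w\beta_w\Delta_w$, where

$$\Delta_w=\sum_jA_{ij}(1+y_{jw})\frac{s_{ij}-\bar s_j}{1+\beta_w\bar s_j}=U_i+\sum_jA_{ij}s_{ij}y_{jw}+R_w .$$

The remainder $R$ has three parts, which we measure in the norm of $\langle\cdot,\cdot\rangle$.

- Dropping the denominator costs $O^*(\beta_*)$.
- The term $\sum_jA_{ij}\bar s_jy_{j\cdot}$ has norm $O^*(d^{-1/2})$, by (T2).
- The constant $\sum_jA_{ij}\bar s_j$ has norm $O(\eta_i)$, where $\eta_i=|(A\bar s)_i|/\sqrt d=O^*(1)$.

By (T1), both $\|\bar s\|_2^2$ and $|\sum_j\bar s_j|$ are $O^*(n/d)$. The spectral bound on $A$ then gives $\sum_i\eta_i^2=O^*(n/d)$. Using (T2), we obtain

$$\langle\Delta,\Delta'\rangle\approx\rho u_iu_i'+\frac{\kappa_{\mathcal W}}d\sum_jA_{ij}^2s_{ij}s_{ij}',\qquad \langle\Delta,\sqrt{d_C}\,\mathbf 1\rangle\approx\rho u_i .\tag{2}$$

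The errors are $O^*(\eta_i+\eta_i')+o^*$, and their sum over $i$ is $o(n)$.

For Poisson mass functions,

$$\frac{\operatorname{Poi}(\nu+\delta)\operatorname{Poi}(\nu+\delta')}{\operatorname{Poi}(\nu)}=e^{\delta\delta'/\nu}\operatorname{Poi}\big(\nu+\delta+\delta'+\delta\delta'/\nu\big).$$

Apply this to the words of citizen $i$. The exponent is $\langle\Delta,\Delta'\rangle+o^*$. Under the new Poisson law, $\xi_i$ has variance $\rho+o^*$, and mean $\rho(u_i+u_i')$ up to the error in (2).

By (1), integrating out this citizen gives the echo term of (2) in the exponent, together with the factor

$$\mathcal M(u,u')=(1-r^2)^{-1/2}\exp\Big\{\frac a4(u+u')^2-\frac b4(u-u')^2\Big\},\qquad a=\frac r{1+r},\quad b=\frac r{1-r}.$$

This bound is uniform over typical $Y$. We can therefore drop the restrictions on $Y$ and integrate out each post in the same way. This gives $\mathcal M(u_j,u_j')$ and no echo term. The rare words give exactly $\exp\{(\kappa_{\mathcal R}/d)\sum A_{ij}s_{ij}s_{ij}'\}$.

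Let $\sigma_v=z_vz_v'$, and let $q_C$ and $q_P$ be its averages on the two sides. By (T1), both $\sum A_{ij}s_{ij}s'_{ij}$ and $\sum A_{ij}^2s_{ij}s'_{ij}$ equal $dNq_Cq_P+o(nd)$. Using (T4), we conclude that

$$\int_{\text{typical for }z,z'}\frac{dP_z\,dP_{z'}}{d\mathbb Q}\le e^{\kappa Nq_Cq_P+o(n)}\ \mathbb E_A\Big[\prod_v\mathcal M(u_v,u_v');\ \text{(T1) for }z,z'\Big].\tag{3}$$

#### B.4. Integrating out the graph

**Lemma 4.** *Uniformly in $z,z'$, the expectation in (3) is at most*
$$e^{o(n)}\prod_i(1-r\sigma_iq_P)^{-1}\prod_j(1-r\sigma_jq_C)^{-1}.$$

*Proof.* Let $\Pi$ subtract the mean on each side. By (T1), replacing $u+u'$ with $\Pi(u+u')$ costs $e^{o(n)}$.

Let $g$ be a standard Gaussian vector in the range of $\Pi$, and let $h$ be an independent standard Gaussian vector in $\mathbb R^n$. Then

$$e^{\frac a4\|\Pi(u+u')\|^2-\frac b4\|u-u'\|^2}=\mathbb E_{g,h}\exp\Big\{\sqrt{a/2}\,g^T(u+u')+\mathrm i\sqrt{b/2}\,h^T(u-u')\Big\}.$$

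Since $u$ and $u'$ have entries $O^*(1)$, we may restrict to $\|g\|_\infty=O^*(1)$ at the cost of a factor 2. The restricted expectation is nonnegative, so we may now drop (T1).

Averaging over $A$ gives $\exp\{p\sum_{ij}(e^{\zeta_{ij}}-1)\}$. With $\hat g_v=g_v/\sqrt{d_v}$ and $\hat h_v=h_v/\sqrt{d_v}$, the exponents are

$$\zeta_{ij}=\begin{cases}\sqrt{2a}\,s_{ij}(\hat g_i+\hat g_j),&\sigma_i=\sigma_j,\\ \mathrm i\sqrt{2b}\,s_{ij}(\hat h_i+\hat h_j),&\sigma_i\ne\sigma_j.\end{cases}$$

The linear terms sum to zero because $z$ and $z'$ are balanced. If $\|h\|_\infty\le\log n$, Taylor's theorem bounds the modulus by

$$\exp\Big\{ap\sum_{\sigma_i=\sigma_j}(\hat g_i+\hat g_j)^2-bp\sum_{\sigma_i\ne\sigma_j}(\hat h_i+\hat h_j)^2+o(n)\Big\}.$$

Write the two quadratic forms as $\frac12g^TK^+g$ and $\frac12h^TK^-h$. Extending the first sum to all pairs shows that $\Pi K^+\Pi\preceq2aI$. Here $2a$ is bounded away from one.

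At a citizen $i$, the diagonal entries of $K^+$ and $K^-$ are $a(1+\sigma_iq_P)$ and $b(1-\sigma_iq_P)$. The entries at posts are analogous. The off-diagonal parts have rank at most four, and $\Pi$ has corank two. By interlacing, the Gaussian integrals are within a constant factor of those for the diagonal matrices. The claimed product follows from

$$(1-r^2)\{1-a(1+x)\}\{1+b(1-x)\}=(1-rx)^2 .$$

It remains to handle large $h$. If exactly $k$ specified nodes have $|h_v|>\log n$, discard the imaginary exponents on their edges. This can only increase the modulus. It changes the Gaussian bound by at most $C^k$, while those coordinates contribute probability at most $n^{-2k}$. Summing over these sets costs a factor $1+o(1)$. ∎

#### B.5. The overlap of two posterior samples

Two independent draws from the prior have overlaps $(q_C,q_P)$ with probability at most $n^{O(1)}e^{-N_CI(q_C)-N_PI(q_P)}$, where

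$$I(q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)}.$$

The logarithm of the citizen product in Lemma 4 is

$$N_C\Big\{q_C\operatorname{artanh}(rq_P)-\tfrac12\log(1-r^2q_P^2)\Big\},$$

and the post product is symmetric.

Since $\Theta<1$, we have $2r\le\lambda<1$ for large $n$. For $r\le1/2$,

$$-\tfrac12\log(1-r^2q^2)\le r^2I(q),\qquad \operatorname{artanh}^2(rq)\le2r^2I(q).$$

Both follow by comparing power series, because $4^{1-k}(2k-1)\sum_{j\le k}(2j-1)^{-1}\le1$ for all $k\ge1$.

Put $V=\big(\sqrt{2N_CI(q_C)},\sqrt{2N_PI(q_P)}\big)^T$. The logarithm of the prior probability, plus the logarithm of (3), is at most

$$\tfrac12V^TT(1)V-\tfrac12\|V\|^2+o(n)\le-\frac{1-\Theta}2\big(N_Cq_C^2+N_Pq_P^2\big)+o(n).$$

Fix $\delta>0$, and sum over the polynomially many values of the overlaps. For some $c_\delta>0$,

$$\mathbb E_{z,z'}\Big[\mathbf 1\{|z^Tz'|>\delta n\}\int_{\text{typical for }z,z'}\frac{dP_z\,dP_{z'}}{d\mathbb Q}\Big]\le e^{-c_\delta n}.\tag{4}$$

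Let $P$ be the marginal mass function of the data, and let $z,z'$ now be two independent posterior samples. Their joint law with the data is given by the prior weights times $P_zP_{z'}/P$.

By Lemma 3, the data are typical for both samples with probability $1-o(1)$. The event $P<e^{-c_\delta n/2}\mathbb Q$ has probability $o(1)$, since $\mathbb Q$ has mass at most $e^{o(n)}$. On the remaining event, (4) bounds the probability that $|z^Tz'|>\delta n$ by $e^{-c_\delta n/2}$. Therefore $\mathbb E(z^Tz'/n)^2\to0$.

Finally, for any estimator $\hat z$,

$$\mathbb E(\hat z^Tz/n)^2\le\frac1n\,\mathbb E\big\|\mathbb E[zz^T\mid\text{data}]\big\|_F\le\big\{\mathbb E(z^Tz'/n)^2\big\}^{1/2}\to0 .\qquad∎$$
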